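\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{A lower bound on the error of discrete replica symmetry breaking for the Ising spin glass on random regular graphs of even degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The full replica symmetry breaking free energy of the $\pm1$ Ising spin glass on a random regular graph is the limit of its $K$-step approximations. We show that this convergence cannot be faster than $K^{-4}$, up to logarithms. The result holds in zero field, for every even degree $k\ge4$ and at every positive temperature below the critical one. The error is at least $cK^{-4}(\log K)^{-C}$, however the Parisi parameters and the cavity magnetization are chosen. The exponent $4$ is the one predicted for the Sherrington--Kirkpatrick model. We do not prove a matching upper bound.
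\end{abstract}

\section{Introduction}

Parisi solved the Sherrington--Kirkpatrick (SK) model through a sequence of approximations with $K$ steps of replica symmetry breaking (RSB) \cite{Parisi80}. Expansions near the critical point and numerical solutions indicate that the error on the free energy is of order $K^{-4}$ \cite{Parisi80,JK,OSS,ABMM}. That no finite $K$ suffices in zero field was proved at zero temperature in \cite{ACZ}; see \cite{Lopatto} for positive temperature.

M\'ezard and Parisi carried the scheme over to sparse graphs \cite{MP}, where the replica symmetric solution had been found to be unstable \cite{Mottishaw} and continuous RSB is expected \cite{Parisi17}. Every $K$ gives a rigorous bound on the free energy \cite{FL,PT,LO}. For Poissonian degrees, these bounds are now known to converge to the true value \cite{Panchenko,OpenAI}.

For random regular graphs, Concetti wrote the full-RSB functional in terms of a Parisi order parameter (POP) and a Wiener functional, the cavity magnetization \cite{C18}. He proved in \cite{C19,C25} that piecewise constant POPs give back the discrete-RSB functionals, and that the functional is Lipschitz in the POP for the uniform norm. Rounding the POP therefore shows that $K$ steps leave an error $O(1/K)$.

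In this paper we ask how far this rate can be improved. Rounding leaves the magnetization untouched. Since the magnetization is an arbitrary functional, one could hope to adjust it and obtain much faster convergence. We prove that the rate cannot be improved beyond $K^{-4}$, up to logarithms, for even degree $k\ge4$, zero field and any positive temperature below the critical one. We know of no earlier lower bound on this rate for a diluted model.

The proof improves a nearly optimal $K$-step order parameter. Each site tosses a coin and shifts all its Parisi parameters up or down by an amount of order $\ep$. For even degree, the fourth derivative of the functional along mixtures is minus a squared norm, and this produces a gain of order $\ep K^{-3}$. The cavity equation cancels the cost at order $\ep^2$. The remaining cost is at most half of the gain plus $\ep^4$, up to logarithms. We then take $\ep$ slightly smaller than $1/K$.

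Section \ref{sec:formula} recalls the discrete-RSB formula and states the result. Section \ref{sec:expansion} expands the RSB expectation over trees. Section \ref{sec:algebra} studies the addition of cavity fields and obtains the sign of the fourth derivative. Section \ref{sec:cubic} controls the third derivative, and Section \ref{sec:proof} completes the proof.

\section{The discrete-RSB formula and the main result}\label{sec:formula}

In this section we define the variational problem. The degree $k\ge4$ is even, the inverse temperature $\beta$ is positive and finite, and we put
\[
Y=\tanh\beta,\qquad j=(k-4)/2 .
\]

\begin{definition}
An order parameter $\pi$ with $K$ steps consists of levels $0<x_1<\dots<x_K<1$, a sequence $(\omega_0,\dots,\omega_K)$ of random variables with values in standard Borel spaces, and a magnetization $m=m(\omega_0,\dots,\omega_K)\in[-1,1]$. For $x\in[0,1]$, let $\F_x$ be generated by $\omega_0$ and the $\omega_i$ with $x_i\le x$. We call $\pi$ symmetric if some measure-preserving involution preserves every $\F_x$ and sends $m$ to $-m$.
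\end{definition}

As in \cite{C19}, a bounded $\F_1$-measurable variable $\Psi$ is called a \emph{claim}. With $x_0=0$, its value process and its RSB expectation are
\begin{equation}\label{recursion}
\phi_K=\Psi,\qquad \phi_{i-1}=\frac1{x_i}\log\E\big[e^{x_i\phi_i}\,\big|\,\F_{x_{i-1}}\big],\qquad \Sigma(\Psi)=\E\phi_0 .
\end{equation}
For $x\in[0,1]$ we write $\phi(\Psi;x)=\phi_i$, where $x_i$ is the last level not exceeding $x$. Inserting a level with a constant $\omega_i$ changes nothing. Hence several independent order parameters can always be placed on a product space with common levels.

Let
\begin{equation}\label{claim}
\Psi_n(m_1,\dots,m_n)=\log\Big(\frac12\sum_{\sigma=\pm1}\prod_{i=1}^n(1+\sigma m_i)\Big).
\end{equation}
For independent copies $m_1,\dots,m_k$ of a symmetric order parameter $\pi$, define
\begin{equation}\label{functional}
\begin{gathered}
\Psi^{(v)}=\Psi_k(Ym_1,\dots,Ym_k),\qquad \Psi^{(e)}=\log(1+Ym_1m_2),\\
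\cP(\pi)=\Sigma(\Psi^{(v)})-\frac k2\,\Sigma(\Psi^{(e)}).
\end{gathered}
\end{equation}
The random couplings $J=\pm1$ have been absorbed by replacing $m$ with $Jm$ and including $J$ in $\omega_0$. This makes any order parameter symmetric. From now on all order parameters are symmetric.

Let $\cP_K$ be the infimum of $\cP$ over order parameters with at most $K$ steps, and let $\cP_\infty=\inf_K\cP_K$.

\begin{theorem}\label{main}
Let $k\ge4$ be even, and let $\beta<\infty$ satisfy $(k-1)\tanh^2\beta>1$. There are constants $c>0$ and $C<\infty$, depending only on $k$ and $\beta$, such that
\[
\cP_K-\cP_\infty\ \ge\ \frac{c}{K^4(\log K)^{C}}\qquad\text{for all }K\ge2 .
\]
For all sufficiently large $K$, the same lower bound holds for $\cP_K-\cP_{2K}$.
\end{theorem}

We relate these quantities to the literature; the proof does not use the facts quoted here. Each $\omega_i$ can be generated from its predecessors and a fresh Brownian increment. A level equal to $1$ can be integrated out, because $e^{\Psi_n}$ is affine in each $m_i$. Thus $\cP_K$ is, up to normalization, the infimum of the functional of \cite{C19} over all magnetizations and all piecewise constant POPs with at most $K$ values in $(0,1)$. By the Lipschitz continuity in the POP (\cite[Section 5]{C19}, \cite[Theorem 1.6]{C25}), $\cP_\infty$ is the full-RSB value.

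Moreover, let $Z_N$ be the partition function on the $k$-regular configuration model. Then \cite[Theorem 3]{LO} gives
\[
\limsup_{N\to\infty}\frac1N\E\log Z_N\le\log2+\frac k2\log\cosh\beta+\cP_\infty .
\]
So Theorem \ref{main} also bounds from below the distance between the $K$-step bound and the true free energy.

\section{Expansion of the RSB expectation}\label{sec:expansion}

This section collects properties of \eqref{recursion} that are uniform in the number of steps.

\subsection{Change of measure and shift of the levels}

The \emph{tilt} of $\PP$ by a claim $\Psi$ is the measure $\PP^\Psi$ with density $\exp\sum_ix_i(\phi_i-\phi_{i-1})$. This is the Dol\'eans-Dade exponential of \cite{C19}. Write $\E^\Psi$ and $\phi^\Psi$ for expectations and value processes under $\PP^\Psi$. Backward induction in \eqref{recursion} gives the chain rule
\begin{equation}\label{chain}
\phi(\Psi+\Psi';x)=\phi(\Psi;x)+\phi^\Psi(\Psi';x),\qquad(\PP^\Psi)^{\Psi'}=\PP^{\Psi+\Psi'} .
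\end{equation}
It also gives $|\phi_i|\le\|\Psi\|_\infty$ and $\partial_b\phi(\Psi+b\xi;x)|_{b=0}=\E^\Psi[\xi|\F_x]$.

As in \cite{C19}, summation by parts gives, for any function $f$ and any sequence $(\phi_i)$,
\begin{equation}\label{abel}
\Big|\sum_{i=l}^{l'}f(x_i)(\phi_i-\phi_{i-1})\Big|\le\max_i|\phi_i|\,\big(2\sup|f|+\mathrm{TV}(f)\big),
\end{equation}
where the supremum and the total variation are taken on $[x_l,x_{l'}]$. In particular, the logarithm of the density of $\PP^\Psi$ is bounded by $3\|\Psi\|_\infty$.

We move the levels with the flow
\[
s_a(x)=\frac{e^ax}{1-x+e^ax},\qquad \partial_as_a=s_a(1-s_a).
\]
Let $S_a\pi$ be $\pi$ with its levels replaced by $s_a(x_i)$, and let $\Sigma_a$ be the corresponding RSB expectation. A dot denotes $\partial_a$ at $a=0$. At fixed $\phi_i$ we have $x_i\partial_{x_i}\phi_{i-1}=\E^\Psi[\phi_i-\phi_{i-1}|\F_{x_{i-1}}]$. Therefore
\begin{equation}\label{dot}
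\begin{gathered}
\dot\phi_i=\E^\Psi\Big[\sum_{l>i}(1-x_l)(\phi_l-\phi_{l-1})\Big|\F_{x_i}\Big],\\
\dot\Sigma(\Psi)+\Sigma(\Psi)=\E^\Psi\int_0^1\phi(\Psi;y)\,dy .
\end{gathered}
\end{equation}

\subsection{The tree expansion}

By a \emph{tree} $T$ we mean a finite planar rooted tree with heights. Every internal vertex $\alpha$ has $r_\alpha\ge2$ ordered children and a height $y_\alpha\in(0,1)$. Heights increase away from the root, and the leaves have height $1$. An additional edge, the stem, joins height $0$ to the root. A single leaf counts as a tree.

Let $|T|$ be the number of leaves, and define
\[
\mu(dT)=\prod_\alpha\frac{y_\alpha^{\,r_\alpha-2}}{r_\alpha(r_\alpha-1)}\,dy_\alpha ,
\]
with counting measure on the shapes. Let $\mu_x$ be the restriction of $\mu$ to the trees whose root has height at least $x$.

We can run the sequence $(\omega_i)$ along $T$. First draw $\omega_0$. An edge spanning the heights $(y,y']$ then draws the $\omega_i$ with $x_i\in(y,y']$ from their conditional law given the variables below it. Different branches are conditionally independent. Each leaf now carries a copy of the whole sequence.

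For a claim $W$, let $[W](T)$ be the expectation of the product of the values of $W$ at the leaves. If the root has height at least $x$, let $[W]_x(T)$ be the conditional expectation of this product given $\F_x$.

The next lemma is the multi-overlap expansion of \cite{FL,PT} with explicit weights. Its proof uses the branching process behind Ruelle's cascades, which goes back to Neveu; see \cite{BS,BLG}.

\begin{lemma}\label{trees}
We have $\mu(|T|=n)=1/n$. If $\|W\|_\infty<1$ and $0<x\le1$, then
\begin{equation}\label{treex}
\phi\big(\log(1-W);x\big)=-\sum_{r\ge1}\frac{x^{r-1}}{r}\Big(\int[W]_x\,d\mu_x\Big)^r ,
\end{equation}
and
\begin{equation}\label{tree0}
\Sigma\big(\log(1-W)\big)=-\int[W]\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
Start one particle at height $x$. Let a particle at height $y$ split at rate $dy/y$, into $r\ge2$ particles with probability $1/(r(r-1))$. In the time $t=\log(x'/x)$, the generating function $F(z)$ of the population at height $x'$ solves $\partial_tF=(1-F)\log(1-F)$. Hence
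\[
F(z)=1-(1-z)^{x/x'} .
\]
Since $F(1^-)=1$, there is no explosion. A particle goes from $y$ to $y'$ without splitting with probability $y/y'$. Multiplying over the edges shows that the genealogy up to height $1$ has law $x\mu_x$.

We claim that, for $\Psi=\log(1-W)$,
\[
1-e^{x\phi(\Psi;x)}=x\int[W]_x\,d\mu_x .
\]
This is clear at $x=1$. Suppose that it holds at $x'=x_{i+1}$, where $x_{K+1}=1$, and let $x_i\le x<x'$. Given $\F_{x_i}$, the particles at height $x'$ contribute independent factors. By \eqref{recursion}, each has mean $z=1-e^{x'\phi_i}$. The right side at $x$ is therefore $F(z)=1-e^{x\phi_i}$, which proves the claim.

Taking logarithms gives \eqref{treex}. Now let $x\downarrow0$. For constant $W=z\in(0,1)$ we obtain $\int z^{|T|}d\mu=-\log(1-z)$. Dominated convergence then gives \eqref{tree0}.
\end{proof}

Shifting the levels by $s_a$ replaces $[W](T)$ with $[W](s_{-a}T)$, where the flow acts on the heights. For any integrable function $F$ of trees, a change of variables gives
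\begin{equation}\label{jacobian}
\int F(s_{-a}T)\,d\mu=\int F\,J_a\,d\mu,\qquad
J_a(T)=\prod_\alpha\Big(\frac{s_a(y_\alpha)}{y_\alpha}\Big)^{r_\alpha-2}s_a'(y_\alpha).
\end{equation}
We have $\sum_\alpha(r_\alpha-1)=|T|-1$. Hence $J_a$ is holomorphic in $|a|<1/2$, with $|J_a|\le e^{C|a||T|}$ and $|\dot J|\le C|T|$.

\begin{lemma}\label{analytic}
If $\|\Psi\|_\infty,\|\xi\|_\infty\le M$, then $\Sigma_a(\Psi+b\xi)$ extends to a bounded holomorphic function on $|a|,|b|<\rho$. The radius $\rho>0$ and the bound depend only on $M$.
\end{lemma}

\begin{proof}
Put $W=1-e^{\Psi+b\xi-M}$. For small complex $b$ we have $|W|\le1-e^{-2M}/2$. For small $|a|$, the integral in $\Sigma_a(\Psi+b\xi)=M-\int[W]J_a\,d\mu$ therefore converges geometrically in $|T|$.
\end{proof}

\subsection{Estimates up to logarithms}

From now on, constants depend only on $k$ and $\beta$, and $\ep$ is a small parameter. We write $A\lesssim B$ if, for every $n$, there is a constant $C_n$ such that
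\[
A\le B\log^{C_n}(1/\ep)+\ep^n\qquad\text{for all }\ep<1/C_n ,
\]
uniformly in the order parameters involved. For bounded nonnegative quantities, this relation is transitive and is preserved by sums, products and positive powers.

\begin{lemma}\label{markov}
Let $F$ be holomorphic and bounded by a constant on a disc $|z|<\rho$ of constant radius. Let $I\subset[-\rho/2,\rho/2]$ be an interval of length at least $1/\log(1/\ep)$. Then
\[
\sup_I|F'|+\sup_I|F''|\lesssim\sup_I|F| .
\]
\end{lemma}

\begin{proof}
The Taylor polynomial $q$ of degree $l$ approximates $F$ and its first two derivatives on $I$ within $Cl^22^{-l}$. Apply A.~Markov's inequality, $\sup_I|q'|\le2l^2|I|^{-1}\sup_I|q|$, twice. Take $l$ to be a large multiple of $\log(1/\ep)$.
\end{proof}

\section{The algebra of the order parameters}\label{sec:algebra}

In this section we show that adding an independent cavity field is a self-adjoint contraction for the multi-overlap norm. We then compute the derivatives of $\cP$.

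\subsection{The product}

Call an order parameter \emph{soft} if $\|m\|_\infty<1$. For independent soft $\pi_1,\dots,\pi_n$, put
\[
V(\pi_1,\dots,\pi_n)=\Sigma\big(\Psi_n(m_1,\dots,m_n)\big).
\]
Their \emph{product} $\pi_1\cdots\pi_n$ is the product space, tilted by $\Psi_n$, with magnetization $\tanh\sum_ih_i$, where $h_i=\artanh m_i$. It is soft and symmetric.

We have $\Psi_n=\log\cosh\sum_ih_i-\sum_i\log\cosh h_i$. By \eqref{chain}, the product is therefore commutative and associative up to isomorphism, and
\begin{equation}\label{cavity}
V(\pi_1,\dots,\pi_n)=V(\pi_1,\dots,\pi_l)+V(\pi_1\cdots\pi_l,\pi_{l+1},\dots,\pi_n).
\end{equation}
The unit $\mathbf 1$ has $m=0$. The magnetization $m$ of the product satisfies
\begin{equation}\label{plus}
\Psi_n+\log(1\pm m)=\sum_{i=1}^n\log(1\pm m_i).
\end{equation}

Let $\cA$ be the algebra of finite formal real combinations of soft order parameters. An element is \emph{null} if its coefficients sum to zero. We extend $V$ multilinearly. We extend $S_a$ and the multi-overlaps $Q_\pi(T)=[m](T)$ linearly. Define
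\[
\langle v,w\rangle=\int Q_vQ_w\,d\mu,\qquad\|v\|^2=\langle v,v\rangle .
\]
By symmetry, $Q_\pi(T)=0$ when $|T|$ is odd. So \eqref{tree0} with $W=-mm'$ gives $V(\pi,\pi')=-\langle\pi,\pi'\rangle$. Using \eqref{cavity} twice, we obtain
\begin{equation}\label{split}
V(v_1,\dots,v_n)=-\langle v_1\cdots v_l,\ v_{l+1}\cdots v_n\rangle
\end{equation}
whenever both groups contain a null element. Indeed, a term that depends on only one group is then multiplied by zero.

The next proof is a standard argument for positive definite functions on semigroups \cite{BCR}.

\begin{lemma}\label{contraction}
Let $v,w\in\cA$ be null, and let $u$ be a convex combination of soft order parameters. Then $\langle uv,w\rangle=\langle v,uw\rangle$ and $\|uv\|\le\|v\|$.
\end{lemma}

\begin{proof}
Both inner products equal $-V(u,v,w)$. Put $a_n=\|u^nv\|$. Then
\[
a_n^2=\langle u^{n-1}v,u^{n+1}v\rangle\le a_{n-1}a_{n+1}.
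\]
If $a_1>a_0$, this forces $a_n\to\infty$. On the other hand, $a_n^2=-V(u^{2n},v,v)$. This is bounded in $n$, because $e^{\Psi_3(m_0,m_1,m_2)}$ is a convex combination of the two numbers $(1\pm m_1)(1\pm m_2)$.
\end{proof}

\subsection{Derivatives of the functional}

Let $\hat\pi$ be $\pi$ with magnetization $Ym$, and extend this map linearly. Put
\[
\|v\|_Y^2=\int Y^{|T|}Q_v^2\,d\mu\ \ge\ \|\hat v\|^2 .
\]
Then
\begin{equation}\label{poly}
\cP(\pi)=V(\hat\pi,\dots,\hat\pi)+\frac k2\|\pi\|_Y^2 .
\end{equation}
A convex combination of order parameters is realized by an order parameter: choose a component at random and record the choice in $\omega_0$. Its levels are the union of the levels of the components. Since $\Sigma=\E\phi_0$, formula \eqref{poly} for the formal combination gives the value of this mixture.

Let $\pi$ be a convex combination and let $\delta$ be null. They need not be soft, since only $\hat\pi$ and $\hat\delta$ are multiplied. By \eqref{cavity} and \eqref{split}, the derivatives of $t\mapsto\cP(\pi+t\delta)$ at $0$ are
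\begin{align}
\cP'&=k\,\langle\hat\delta,\ \pi-\hat\pi^{k-1}\rangle,\label{d1}\\
\cP''&=k\|\delta\|_Y^2-k(k-1)\,\|\hat\pi^{j+1}\hat\delta\|^2,\label{d2}\\
\cP'''&=k(k-1)(k-2)\,V(\hat\delta,\hat\delta,\hat\delta,\hat\pi,\dots,\hat\pi),\label{d3}\\
\cP''''&=-k(k-1)(k-2)(k-3)\,\|\hat\pi^{j}\hat\delta^2\|^2.\label{d4}
\end{align}
The squares in \eqref{d2} and \eqref{d4} come from the parity of $k$.

Take $\delta=\hat\pi^{k-1}-\pi$. Then $\cP'=-k\|\delta\|_Y^2$ at $\pi$, and $\cP''\le k\|\delta\|_Y^2$ on the whole segment. Hence
\begin{equation}\label{descent}
\cP(\hat\pi^{k-1})\le\cP(\pi)-\frac k2\|\pi-\hat\pi^{k-1}\|_Y^2 .
\end{equation}
The order parameter $\hat\pi^{k-1}$ has the same levels as $\pi$. So a nearly optimal $K$-step order parameter nearly solves the cavity equation $\pi=\hat\pi^{k-1}$.

\subsection{Two estimates from a strong field}

Let $\cB$ be the set of combinations of order parameters with $|m|\le\theta:=\tanh(k\beta)$ whose coefficients have absolute sum at most $1$. For $v\in\cB$ we have $|Q_v(T)|\le\theta^{|T|}$. Cutting at $|T|=C_n\log(1/\ep)$ gives
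\begin{equation}\label{cut}
\int|T|^7Q_v^2\,d\mu\lesssim\|v\|^2\qquad(v\in\cB).
\end{equation}
In this subsection and in Section \ref{sec:cubic}, we write
\[
u=\hat\pi,\qquad d=\hat\delta,
\]
where $\pi$ is a convex combination, and $\delta$ is null with coefficients of absolute sum at most $1$. Any product of at most $k$ factors $u$ and $d$ belongs to $\cB$.

For a soft order parameter $\tau$ with magnetization $m$, let $\PP^+$ be the tilt by $\log(1+m)$. Put $X=(1-m)/(1+m)$, and let $R_\tau(T)$ be $[X](T)$ computed under $\PP^+$. By \eqref{chain} and \eqref{plus}, the measure $\PP^+$ of a product is the product of the measures $\PP^+$. The variables $X$ multiply as well. The linear extension of $R$ therefore satisfies
\begin{equation}\label{mult}
R_{vw}=R_vR_w .
\end{equation}
We write $R_v(x)$ for the value on the two-leaf tree whose root has height $x$.

\begin{lemma}\label{field}
We have
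\begin{align}
\int_0^1R_v(x)^2\,dx&\lesssim\|v\|^2\qquad\text{for null }v\in\cB,\label{field1}\\
\|u^{j+1}d\|^2&\lesssim\|u^jd^2\|.\label{field2}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta$ be the zero-step order parameter with $m=\pm\tanh H$, and put $z=e^{-2H}$. For null $v\in\cB$, let
\[
F_v(z)=V(\eta,v,v)=-\langle v,\eta v\rangle .
\]
By symmetry we may take the sign of the field to be positive. Then
\[
\Psi_3(\tanh H,m,m')=\log(1+m)+\log(1+m')-\log(1+z)+\log(1+zXX').
\]
Apply \eqref{chain}. The RSB expectations of the first three terms cancel, because $v$ is null. Since $XX'\le e^{4k\beta}$, formula \eqref{tree0} gives
\[
F_v(z)=-\int(-z)^{|T|}R_v(T)^2\,d\mu\qquad\text{for }z<\rho:=e^{-4k\beta}/2 .
\]
The right side is holomorphic in $|z|<\rho$ and is bounded there by $C|z|$. Its second derivative at $0$ is $-\int_0^1R_v(x)^2dx$. On $[0,\rho/2]$, Lemma \ref{contraction} gives $|F_v|\le\|v\|^2$. Lemma \ref{markov} now yields \eqref{field1}.

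Next let $w=u^{j+1}d$. By \eqref{split} and Lemma \ref{contraction},
\[
\|w\|^2=\langle w,\eta w\rangle+\big\langle u^jd^2,\ u^{j+2}(\mathbf 1-\eta)\big\rangle
\le Ce^{-2H}+\|u^jd^2\|\,\|\mathbf 1-\eta\|
\]
for large $H$. Moreover $\|\mathbf 1-\eta\|^2\le\sum_n n^{-1}\tanh^{2n}H\le2H$. Taking $H$ to be a large multiple of $\log(1/\ep)$ proves \eqref{field2}.
\end{proof}

\section{Dependence of the cubic term on the levels}\label{sec:cubic}

By \eqref{split} and Lemma \ref{contraction}, the third derivative \eqref{d3} is at most $C\|u^jd^2\|\,\|d\|$ in absolute value. In this section we prove the same bound, up to logarithms, for its derivative along the flow. The difficulty is that $S_a$ does not respect the product, since the tilt depends on the levels.

For a soft order parameter $\tau$ with magnetization $m$, put
\[
\ell^\pm_y=\phi\big(\log(1\pm m);y\big),\qquad L_\tau=\frac12\int_0^1(\ell_y^++\ell_y^-)\,dy .
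\]
Let $U_b\tau$ be $\tau$ tilted by $bL_\tau$. It is again symmetric. We extend $U_b$ linearly and set
\[
D_v(T)=\partial_bQ_{U_bv}(T)\big|_{b=0}.
\]

\begin{lemma}\label{graft}
For every $v\in\cA$,
\[
\int D_v^2\,d\mu\le18\int|T|^7Q_v^2\,d\mu .
\]
In particular, $\|D_v\|_{L^2(\mu)}\lesssim\|v\|$ for $v\in\cB$.
\end{lemma}

\begin{proof}
First consider a single order parameter $\tau$ and the tilt by $b\xi$, where $\xi=\int_0^1\ell_y\,dy$ and $\ell=\ell^-$. We have
\[
\xi_x:=\E[\xi|\F_x]=\int_0^x\ell_y\,dy+Z_x,\qquad Z_x=\int_x^1\E[\ell_y|\F_x]\,dy .
\]
The derivative at $b=0$ of the log-density of the process on $T$ is the sum, over the edges $e$, of $\int_ex\,d\xi_x$. Integrating by parts on each edge and using $Z_1=0$, this sum becomes
\begin{equation}\label{score}
\sum_e\int_e(x\ell_x-Z_x)\,dx-\sum_\alpha(r_\alpha-1)\,y_\alpha Z_{y_\alpha}.
\end{equation}
Here each process is evaluated at the corresponding point of $T$. The derivative of $Q_\tau(T)$ is the expectation of \eqref{score} times the product of the magnetizations at the leaves.

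Formula \eqref{treex} gives
\begin{equation}\label{series}
x\ell_x=-\sum_{r\ge1}\frac{x^r}{r}\Big(\int[m]_x\,d\mu_x\Big)^r,\qquad
Z_x=-\int\gamma_x(T')\,[m]_x(T')\,\mu_x(dT').
\end{equation}
If the root of $T'$ has height $y$ and $r$ children, then $\gamma_x(T')=(y-x)+(r-1)y$. For a single leaf we set $y=r=1$. The first summand comes from the linear term of \eqref{treex}. The second comes from its term of order $r\ge2$, whose $r$ trees are joined into one at height $y$. In particular $0\le\gamma_x(T')\le|T'|$.

Inserting a factor $[m]_x(T')$ at a point of $T$ of height $x$ has the same effect on the expectation as grafting $T'$ at that point. We place grafted subtrees last in the planar order. Define a kernel $\Gamma(T,dT^*)$ as the sum of two operations:
\begin{enumerate}
\item[(a)] at a point of an edge, of height $x$, graft $r\ge1$ trees, with weight
\[
\frac{x^{r-1}}{r(r+1)}\,dx\prod_{i=1}^r\mu_x(dT_i');
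\]
\item[(b)] at an internal vertex $\alpha$, graft one tree, with weight
\[
\frac{r_\alpha-1}{r_\alpha+1}\,y_\alpha\,\mu_{y_\alpha}(dT').
\]
\end{enumerate}
Substitute \eqref{series} into \eqref{score}. Relative to these weights, the three terms have coefficients of absolute value $(r+1)x$, $2\gamma_x(T')$ and $(r_\alpha+1)\gamma_{y_\alpha}(T')$. Each is at most $|T^*|^2$. The computation for $\ell^+$ differs only by signs. The coefficients do not depend on $\tau$, so the resulting identity extends linearly to $\cA$. Thus
\begin{equation}\label{kernel}
|D_v(T)|\le3\int|T^*|^2\,|Q_v(T^*)|\,\Gamma(T,dT^*).
\end{equation}

It remains to bound the two marginals of $\Gamma$. The weights in (a) and (b) are exactly the factors by which the graft changes the density of $\mu$. Given $T^*$, the graft is determined by its type and by one vertex of $T^*$. Hence
\[
\int\mu(dT)\,\Gamma(T,dT^*)\le2|T^*|\,\mu(dT^*).
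\]
Next, the total length of $T$ and its number of internal vertices are at most $|T|$. Comparing the coefficients of $z^n$ in \eqref{treex} for constant $W=z$ shows that the grafts adding $n$ leaves have total weight at most $2|T|/n$. Therefore
\[
\int|T^*|^{-2}\,\Gamma(T,dT^*)\le\sum_{n\ge1}\frac{2|T|}{n(|T|+n)^2}\le\sum_{n\ge1}\frac1{2n^2}<1 .
\]
By Cauchy--Schwarz, \eqref{kernel} gives $D_v(T)^2\le9\int|T^*|^6Q_v(T^*)^2\,\Gamma(T,dT^*)$. Integrating over $T$ proves the inequality. The last assertion follows from \eqref{cut}.
\end{proof}

Write $\dot V(v_1,\dots,v_n)=\partial_aV(S_av_1,\dots,S_av_n)|_{a=0}$.

\begin{proposition}\label{cubic}
With $k-3$ arguments equal to $u$,
\[
|\dot V(d,d,d,u,\dots,u)|\lesssim\|u^jd^2\|\,\|d\| .
\]
\end{proposition}

\begin{proof}
All derivatives in $b$ are taken at $0$. For soft order parameters $\tau_1,\dots,\tau_n$, formulas \eqref{chain} and \eqref{plus} give
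\[
\int_0^1\phi(\Psi_n;y)\,dy=\sum_iL_{\tau_i}-L_{\tau_1\cdots\tau_n}.
\]
Moreover $\E^{\Psi_n}L_{\tau_i}=\partial_b\Sigma(\Psi_n+bL_{\tau_i})$, and
\begin{equation}\label{tiltV}
\Sigma(\Psi_n+bL_{\tau_i})=\Sigma(bL_{\tau_i})+V(\tau_1,\dots,U_b\tau_i,\dots,\tau_n).
\end{equation}
Put $\Lambda(\tau)=\E L_\tau$. By \eqref{dot},
\[
(\dot V+V)(\tau_1,\dots,\tau_n)=\sum_i\partial_bV(\tau_1,\dots,U_b\tau_i,\dots,\tau_n)+\sum_i\Lambda(\tau_i)-\Lambda(\tau_1\cdots\tau_n).
\]
Extend this identity multilinearly. If at least two arguments are null, the terms $\Lambda(\tau_i)$ cancel.

Apply the identity to $(d,d,d,u,\dots,u)$, and to the pair $v=u^jd^2$, $w=u^{j+1}d$. The two lists have the same product and, by \eqref{split}, the same value of $V$. Subtracting gives
\begin{align*}
\dot V(d,d,d,u,\dots,u)={}&\dot V(v,w)+\partial_b\langle U_bv,w\rangle+\partial_b\langle v,U_bw\rangle\\
&-3\,\partial_b\langle U_bd,\,u^{j+1}v\rangle-(k-3)\,\partial_b\langle v,\,(U_bu)\,u^jd\rangle .
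\end{align*}
We show that each term is $\lesssim\|v\|\,\|d\|$ in absolute value. By Lemma \ref{contraction}, $\|w\|\le\|d\|$ and $\|u^{j+1}v\|\le\|v\|$.

The first term is $-\int\dot J\,Q_vQ_w\,d\mu$, and \eqref{cut} applies. The next three are bounded by Lemma \ref{graft} and Cauchy--Schwarz. We may differentiate under the integrals, because the derivatives grow at most linearly in $|T|$ and the other factor decays geometrically.

For the last term, let $F(b)=\langle v,(U_bu)u^jd\rangle$. For real $b$, the element $U_bu$ is a convex combination of soft order parameters. So $|F(b)|\le\|v\|\,\|d\|$ by Lemma \ref{contraction}. By \eqref{split}, \eqref{tiltV} and Lemma \ref{analytic}, $F$ is holomorphic and bounded on a disc of constant radius. Lemma \ref{markov} bounds $F'(0)$.
\end{proof}

\section{Proof of the lower bound}\label{sec:proof}

In the first two subsections we split the levels of an approximate solution of the cavity equation and estimate the improvement. In the third, we show that nearly optimal order parameters stay away from the replica symmetric ones. Only there do we use the condition $(k-1)Y^2>1$.

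\subsection{Splitting the levels}

Given an order parameter $g$ and $t\in[-1,1]$, define
\begin{gather*}
g_t=\frac{1+t}2S_\ep g+\frac{1-t}2S_{-\ep}g,\qquad\delta=\frac12(S_\ep g-S_{-\ep}g),\\
G=\int_{-1}^1(1-|t|)^2\,\|\hat g_t^{\,j}\hat\delta^2\|^2\,dt .
\end{gather*}
If $g$ has $K$ steps, then $g_0$ has at most $2K$ steps.

\begin{proposition}\label{splitting}
If $\ep$ is small enough and $\|g-\hat g^{k-1}\|_Y\le\ep^4$, then
\[
\cP(g_0)\le\cP(g)-\frac G2+\ep^4\log^C(1/\ep).
\]
\end{proposition}

\begin{proof}
Put $p(a,t)=\cP(S_ag_t)$ and $f(a)=\cP(S_ag)$, so that $p(a,\pm1)=f(a\pm\ep)$. The function $p$ is a polynomial in $t$. By Lemma \ref{analytic}, its coefficients and $f$ are holomorphic in $a$ and bounded on a disc of constant radius.

By \eqref{d2}, Lemma \ref{contraction} and \eqref{jacobian}, for $|a|\le1/\log(1/\ep)$ and $|t|\le1$,
\[
|p_{tt}(a,t)|\le k^2\|S_a\delta\|_Y^2=k^2\int J_aY^{|T|}Q_\delta^2\,d\mu\lesssim\|\delta\|_Y^2 .
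\]
In the last step we cut at $|T|=C_n\log(1/\ep)$. Lemma \ref{markov} gives
\begin{equation}\label{Theta}
\Theta:=\sup_{|a|\le\ep,\ |t|\le1}\big(|p_{att}|+|p_{aatt}|\big)\lesssim\|\delta\|_Y^2 .
\end{equation}

\emph{Cancellation at second order.} Define
\[
A(a)=\frac12\int_{-1}^1p_{tt}\,dt,\qquad
B(a)=\frac12\int_{-1}^1t\,p_{tt}\,dt=\frac14\int_{-1}^1(1-t^2)\,p_{ttt}\,dt .
\]
Integration by parts gives
\[
p_t(a,\pm1)=\tfrac12\big(f(a+\ep)-f(a-\ep)\big)+B(a)\pm A(a).
\]
We have $S_{\mp\ep}g_{\pm1}=g$. So \eqref{d1} and the hypothesis give $p_t(\mp\ep,\pm1)=O(\ep^4)$. Subtracting these two relations,
\[
A(\ep)+A(-\ep)=\tfrac12\big(f(2\ep)-2f(0)+f(-2\ep)\big)+B(\ep)-B(-\ep)+O(\ep^4).
\]
By Taylor's formula,
\begin{equation}\label{ward}
A(0)=\ep^2f''(0)+\ep B'(0)+O(\ep^2\Theta+\ep^4).
\end{equation}

The remainder formula for cubic Hermite interpolation at $t=\pm1$ reads
\[
p(0,0)=\frac{p(0,1)+p(0,-1)}2-\frac{A(0)}2+\int_{-1}^1\frac{(1-|t|)^2(1+2|t|)}{24}\,p_{tttt}(0,t)\,dt .
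\]
By \eqref{d4}, the integral is at most $-G$. The first term is $f(0)+\ep^2f''(0)/2+O(\ep^4)$. When we insert \eqref{ward}, the terms in $f''(0)$ cancel, and we obtain
\begin{equation}\label{loss}
\cP(g_0)\le\cP(g)-G+C\big(\ep|B'(0)|+\ep^2\Theta+\ep^4\big).
\end{equation}

\emph{Control of the errors by $G$.} By \eqref{d3}, Proposition \ref{cubic} and Cauchy--Schwarz,
\begin{equation}\label{Bprime}
|B'(0)|\lesssim\|\delta\|_Y\int_{-1}^1(1-t^2)\,\|\hat g_t^{\,j}\hat\delta^2\|\,dt\lesssim\|\delta\|_Y\sqrt G .
\end{equation}
By \eqref{d2},
\[
k\|\delta\|_Y^2=A(0)+\frac{k(k-1)}2\int_{-1}^1\|\hat g_t^{\,j+1}\hat\delta\|^2\,dt .
\]
By Lemma \ref{contraction}, the range $|t|>1-1/(2k)$ contributes at most $\frac k2\|\delta\|_Y^2$. By \eqref{field2}, the contribution of the remaining range is $\lesssim\sqrt G$. By \eqref{Theta} and \eqref{ward}, $|A(0)|\lesssim\ep^2+\ep\|\delta\|_Y^2$. Absorbing the multiples of $\|\delta\|_Y^2$ into the left side gives
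\begin{equation}\label{twofour}
\|\delta\|_Y^2\lesssim\sqrt G+\ep^2 .
\end{equation}
Combining \eqref{Theta}, \eqref{Bprime} and \eqref{twofour}, the error in \eqref{loss} is
\[
\lesssim\ep G^{3/4}+\ep^2G^{1/2}+\ep^4 .
\]
By Young's inequality, it is at most $G/2+\ep^4\log^C(1/\ep)$.
\end{proof}

\subsection{The size of the gain}

Let $X$ and $\PP^+$ refer to $\hat g$. The function
\[
q(x)=R_{\hat g}(x)=\E^+\big[(\E^+[X|\F_x])^2\big]
\]
is a nondecreasing step function. Let $\Delta_i\ge0$ be its jump at $x_i$, and put
\[
\Delta(g)=\sum_ix_i(1-x_i)\,\Delta_i .
\]

\begin{proposition}\label{gain}
If $g$ has at most $K$ steps, then $\ep K^{-3}\Delta(g)^4\lesssim G+\ep^4$.
\end{proposition}

\begin{proof}
Since $X\ge e^{-2\beta}$, we have $R_{\hat g_t}(x)\ge e^{-4\beta}$. Apply \eqref{mult} and \eqref{field1} to $v=\hat g_t^{\,j}\hat\delta^2$, and integrate over $t$. This gives
\begin{equation}\label{R4}
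\int_0^1R_{\hat\delta}(x)^4\,dx\lesssim G .
\end{equation}

Next we show that, uniformly in $x$,
\begin{equation}\label{lip}
R_{S_a\hat g}(s_a(x))=q(x)+O(|a|).
\end{equation}
On both sides, the two leaves share the same variables $\omega_i$, so only the tilt changes. Its log-density on the two-leaf tree consists of three sums $\sum x_i(\phi_i-\phi_{i-1})$ over consecutive indices. The derivative of such a sum along the flow is
\[
\sum x_i(1-x_i)(\phi_i-\phi_{i-1})+\sum x_i(\dot\phi_i-\dot\phi_{i-1}).
\]
By \eqref{abel} and \eqref{dot}, this is bounded by a constant, whatever the levels are. This proves \eqref{lip}.

It follows that
\[
-2R_{\hat\delta}(x)=q(s_\ep(x))-q(s_{-\ep}(x))+O(\ep)=\sum_i\Delta_i\,\mathbf 1_{I_i}(x)+O(\ep),
\]
where $I_i=[s_{-\ep}(x_i),s_\ep(x_i))$. For small $\ep$, this interval has length at least $\ep x_i(1-x_i)$. Since the jumps are nonnegative,
\[
\int_0^1\Big(\sum_i\Delta_i\mathbf 1_{I_i}\Big)^4dx\ \ge\ \ep\sum_ix_i(1-x_i)\Delta_i^4\ \ge\ \ep K^{-3}\Delta(g)^4 .
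\]
The last step is H\"older's inequality. Together with \eqref{R4}, this proves the proposition.
\end{proof}

\subsection{Distance from the replica symmetric solution}

We need $\Delta(g)$ to be bounded below for nearly optimal $g$. This follows from two lemmas.

\begin{lemma}\label{nearRS}
If $g^{(n)}$ are order parameters, with any numbers of steps, and $\Delta(g^{(n)})\to0$, then $\liminf_n\cP(g^{(n)})\ge\cP_0$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1/2$ and put $y=1-\gamma$. For an order parameter $g$, write $M_x=\E[m|\F_x]$ and $X_x=\E^+[X|\F_x]$. The density of $\PP^+$ is bounded below, so
\[
\E(X_y-X_\gamma)^2\le C\big(q(y)-q(\gamma)\big)\le C\Delta(g)/\gamma .
\]
Apply \eqref{abel} with $f(x)=1-x$ on $[y,1]$. It shows that the conditional density of $\PP^+$ given $\F_y$ is proportional to $(1+Ym)e^{O(\gamma)}$. Hence
\[
X_y=\frac{1-YM_y}{1+YM_y}+O(\gamma).
\]
Solving for $M_y$, we find that it is close in $L^2$ to a function of $X_\gamma$. Since $M_\gamma$ is the best $\F_\gamma$-measurable approximation of $M_y$,
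\begin{equation}\label{flat}
\|M_y-M_\gamma\|_{L^2(\PP)}\le C\big(\gamma+\sqrt{\Delta(g)/\gamma}\,\big).
\end{equation}

We compare $g$ with the zero-step order parameter whose magnetization has the law of $M_\gamma$. Expand each claim $\Psi$ in \eqref{functional} by \eqref{tree0}, with $W=1-e^{\Psi-C}$. For a suitable $C$, we have $0\le W\le\vartheta<1$, and $W$ is affine in each magnetization.

Suppose that all internal vertices of $T$ have heights in $(\gamma,y)$. By conditional independence, replacing each $m$ with $M_y$ leaves $[W](T)$ unchanged. Replacing $M_y$ with $M_\gamma$ then changes it by at most $C|T|\vartheta^{|T|-1}\|M_y-M_\gamma\|_{L^2(\PP)}$. The result is the term of the zero-step order parameter.

The other trees contribute at most the integral of $\vartheta^{|T|}$ over the trees with an internal vertex outside $(\gamma,y)$. This tends to $0$ with $\gamma$, independently of $g$. Use \eqref{flat}, let $n\to\infty$, and then let $\gamma\to0$.
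\end{proof}

\begin{lemma}\label{RSB}
If $(k-1)Y^2>1$, then $\cP_1<\cP_0$.
\end{lemma}

\begin{proof}
With zero steps, $\cP$ is a weakly continuous function of the symmetric law of $m$ on $[-1,1]$. It therefore has a minimizer $\pi$. By \eqref{descent}, the magnetizations of $\pi$ and $\hat\pi^{k-1}$ have the same moments. Thus
\begin{equation}\label{rde}
m\overset{d}{=}\tanh(h_2+\dots+h_k),\qquad h_i=\artanh(Ym_i).
\end{equation}
For the law $m=\pm s$, a direct expansion gives
\[
\cP=\tfrac k4Y^2\big(1-(k-1)Y^2\big)s^4+O(s^6).
\]
This is negative for small $s$, so the minimizer is not concentrated at $0$.

Write $m=\sigma|m|$ with an independent uniform sign $\sigma$. Consider the one-step order parameter with $\omega_0=|m|$, $\omega_1=\sigma$ and level $x$. Its value is
\[
\cP_0+\frac x2\,\E\Big[\Var\Psi^{(v)}-\frac k2\Var\Psi^{(e)}\Big]+O(x^2),
\]
where the variances are over the signs. It suffices to show that the coefficient of $x$ is negative.

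Expand $\Psi^{(v)}=\sum_Ac_A\prod_{i\in A}\sigma_i$, where $A\subset\{1,\dots,k\}$. Only sets of even size occur. The part that is odd in $\sigma_1$ equals $\artanh\big(Ym_1\tanh(h_2+\dots+h_k)\big)$. By \eqref{rde},
\[
\E\sum_{A\ni1}c_A^2=\E\artanh^2(Ym_1m_2)=\E\Var\Psi^{(e)} .
\]
Summing over the $k$ sites gives
\[
\E\Big[\Var\Psi^{(v)}-\frac k2\Var\Psi^{(e)}\Big]=-\E\sum_{|A|\ge4}\Big(\frac{|A|}2-1\Big)c_A^2 .
\]

Choose $h>0$ in the support of $|h_1|$, and set all $|h_i|$ equal to $h$. Then $\Psi^{(v)}$ is $\log\cosh(h\sum_i\sigma_i)$ plus a constant. If all $c_A$ with $|A|\ge4$ vanished, this would be an affine function of $(\sum_i\sigma_i)^2$. The values $\sum_i\sigma_i=0,2,4$ would give $\cosh4h=\cosh^42h$, which is false. By continuity, some $c_A$ with $|A|\ge4$ is nonzero with positive probability.
\end{proof}

\subsection{Choice of the shift}

\begin{proof}[Proof of Theorem \ref{main}]
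By Lemmas \ref{nearRS} and \ref{RSB}, there is a constant $c_0>0$ such that $\Delta(g)\ge c_0$ whenever $\cP(g)\le(\cP_0+\cP_1)/2$.

Let $K\ge1$ and let $\ep$ be small. Choose $g$ with at most $K$ steps and $\cP(g)\le\cP_K+\ep^8$. Then $\Delta(g)\ge c_0$, and \eqref{descent} gives $\|g-\hat g^{k-1}\|_Y\le\ep^4$. By Propositions \ref{splitting} and \ref{gain}, there is a constant $C_1\ge1$ such that, with $\lambda=\log^{C_1}(1/\ep)$,
\[
\cP_{2K}\le\cP(g_0)\le\cP_K-\frac{\ep}{\lambda K^3}+\lambda\ep^4 .
\]
Neither $C_1$ nor the required smallness of $\ep$ depends on $K$.

Take $\ep=K^{-1}(\log K)^{-C_1}$. For large $K$ we have $\lambda\le(2\log K)^{C_1}$, and hence $\lambda^2\ep^3K^3\le1/2$. Therefore
\[
\cP_K-\cP_{2K}\ge\frac{\ep}{2\lambda K^3}\ge\frac{2^{-C_1-1}}{K^4(\log K)^{2C_1}} .
\]
Since $\cP_\infty\le\cP_{2K}$, this proves the theorem for large $K$. The sequence $\cP_K$ is nonincreasing, so the remaining values of $K$ are covered by decreasing $c$.
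\end{proof}

\section{Conclusion}

The continuity theorem of \cite{C19} shows that the discrete-RSB free energies approach the full-RSB one at rate $O(1/K)$. We have shown that this cannot be improved to $O(K^{-\alpha})$ for any $\alpha>4$, when the degree is even and at least $4$, the field is zero, and the temperature is positive and below the critical one. In this range, an accuracy $\eta$ requires at least $\eta^{-1/4+o(1)}$ steps.

The proof needs even degree and zero field to write the fourth derivative as minus a square. We have not proved an upper bound of order $K^{-4}$, so the sharpness of the exponent rests only on the analogy with the SK model.

\end{document}
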